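# Scoring Incompatible Kidneys on a Single Scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** A kidney offer has both a donor quality and a mismatch level, yet it is often described by one number. We determine what this reduction costs in the acceptance model of Ren, Fu and Marcus, in which a failed transplantation returns the patient to the waitlist. Suppose that failure is never better than waiting, and that success probabilities vary among offers by a factor of at most $\Gamma$. Scoring each offer by its reward times the square root of its success probability lets every patient earn a fraction $\Gamma^{-1/2}$ of the optimal value with a control limit policy. No formula in these two quantities guarantees more. Suppose further that patients share an offer mix, have proportional success probabilities, and have reward tables whose cross ratios are at most $\Lambda$. Then one ranking fitted to the mix guarantees $2/(\sqrt\Lambda(1+\sqrt\Gamma))$, without using any patient's health dynamics. This is best possible for policies that refuse no offer worth accepting, and for all control limit policies when $\Lambda=1$ or $\Gamma=1$. We extend the guarantees to failures of ordered severity.

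## 1. Introduction

Transplant practice relies on single scores. The kidney donor risk index combines many risk factors into one number (Rao et al., 2009). The living donor index of Massie et al. (2016) places donor quality, human leukocyte antigen mismatch and blood-type incompatibility on one scale. Models of allocation systems also tend to assume that each patient compares an offer with a cutoff (Su & Zenios, 2004; Tunç et al., 2022).

Control limit policies have a long history in organ acceptance (David & Yechiali, 1985; Ahn & Hornberger, 1996; Alagoz et al., 2007). Ren, Fu and Marcus (2022), hereafter RFM, added two features to this line of work. Their Markov decision process (MDP) keeps quality and mismatch as separate state variables, and it allows transplantation failure followed by retransplantation. They proved that control limits exist in each variable separately, under suitable assumptions. They also showed numerically that discarding the mismatch level can be costly.

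We ask what happens if the two variables are *merged*. Can all patients use the same score, each with her own control limits?

Retransplantation is what makes this difficult. Consider an offer that succeeds with probability $p$ and then yields reward $r$. A frail patient who would not survive a failure should rank offers by $pr$. A robust patient who could simply try again should rank them by $r$. These orders can disagree, and a patient's position between the two extremes depends on her entire future.

Related work addresses different questions. Martinez et al. (2026) study selections that may fail and cause a delay. Their optimal thresholds have the same form as RFM's, but their guarantees compare the optimal policy with benchmarks that see the future. Kleinberg and Raghu (2018) study test scores for static team selection, and Devanur and Gopi (2024) study rankings that balance static objectives. We know of no earlier guarantee for a score shared by patients who face retransplantation.

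Our contributions are as follows. Throughout, failure is assumed to be no better than waiting, and $\Gamma$ bounds the ratio of two success probabilities.

1. **Modeling.** We distinguish a *formula*, which sees only the offer in hand, from a *ranking*, which may be fitted to the offer mix. Neither uses the patient's dynamics.
2. **Theory.** The formula $r\sqrt p$ guarantees $\Gamma^{-1/2}$, which is optimal, and it is the only optimal formula up to rescaling and tie-breaking. For patients with a common offer mix and proportional reward and success tables, the optimal guarantee of a ranking is $2/(1+\sqrt\Gamma)$. To first order in $\Gamma-1$, knowing the mix halves the loss. We also treat nonproportional rewards and graded failures. In those extensions, our rankings are optimal among policies that refuse no worthwhile offer.
3. **Practice.** For RFM's failure probabilities, the square-root formula guarantees 95.9% of the optimal value. A ranking fitted to each patient state guarantees 97.9%, while scoring by expected reward guarantees 92.0%.

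Section 2 gives the model, Section 3 the results, and Section 4 numerical illustrations. Section 5 concludes. All proofs are in the Appendix.

## 2. Model Formulation

### 2.1. States, Actions and Dynamics

We use RFM's model with discount factor $\lambda<1$ and positive transplantation rewards. A patient has living states $h=1,\dots,H$ and an absorbing death state of value zero. An offer is a pair $i=(k,m)$ in $I=\{1,\dots,K\}\times\{1,\dots,M\}$. Larger $k$ means worse quality, and larger $m$ means greater mismatch.

In state $h$, offer $i$ arrives with probability $\mu_h(i)=\mathcal K(k|h)\mathcal M(m)$. With the remaining probability there is no offer. There are two actions.

- **Wait.** The patient receives $c(h)\ge0$ and moves according to the kernel $\mathcal H$.
- **Accept.** With probability $p_h(i)>0$, she receives $r_h(i)>0$ and the process ends. Otherwise she receives $c(h)$, moves according to the kernel $\mathcal Q$, and rejoins the waitlist.

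Write $x_h(i)=p_h(i)r_h(i)$. The patient has **risk spread** $\Gamma\ge1$ if $p_h(i)\le\Gamma p_h(i')$ for all $h,i,i'$.

### 2.2. Objective Function

Let $v(h)$ be the optimal expected discounted reward in state $h$, evaluated before the period's offer is seen. Let $v_\pi(h)$ be the same quantity under policy $\pi$. The values of waiting and of failing are
$$A(h)=c(h)+\lambda\sum_{h'}\mathcal H(h'|h)v(h'),\qquad B(h)=c(h)+\lambda\sum_{h'}\mathcal Q(h'|h)v(h').$$
The Bellman equation (RFM, Theorem 1) becomes
$$v(h)=A(h)+\sum_{i\in I}\mu_h(i)\bigl(x_h(i)-\ell_h(i)\bigr)^+,\tag{1}$$
where the break-even level is
$$\ell_h(i)=A(h)-B(h)+B(h)p_h(i).$$
Offer $i$ is **worthwhile** in state $h$ if $x_h(i)\ge\ell_h(i)$, that is, if accepting it is optimal.

### 2.3. Scores

**Definition 1.** A *formula* is a real function $s(r,p)$, which gives offer $i$ the score $s(r_h(i),p_h(i))$ in state $h$. A *ranking* is a real function on $I$. A *control limit policy* in a score accepts exactly the offers whose score is at least some $t(h)\in\mathbb R\cup\{+\infty\}$.

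**Definition 2.** A policy $\pi$ *earns* $\alpha$ if $v_\pi(h)\ge\alpha v(h)$ for all $h$. It is *covering* if it accepts every worthwhile offer.

A covering policy never turns away a kidney that an optimal policy would use. Note that only the score is shared: the limits $t(h)$ depend on the patient.

## 3. Structural Results

**Assumption 1.** For every patient and state, $B(h)\le A(h)$.

Thus a failed transplantation is never better than waiting. This follows from RFM's Assumptions 1–6, which make $v$ nonincreasing (their Theorem 2) and $\mathcal Q$ stochastically greater than $\mathcal H$.

**Theorem 1.** *Under Assumption 1, a patient with risk spread $\Gamma$ has a covering control limit policy in the score*
$$s(r,p)=r\sqrt p$$
*that earns $\Gamma^{-1/2}$. One may take $t(h)=\min_i\ell_h(i)/\sqrt{p_h(i)}$. More generally, for $\theta\in[0,1]$, the score $rp^\theta$ admits a covering control limit policy that earns $\Gamma^{-\max\{\theta,1-\theta\}}$.*

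The square-root score is the geometric mean of the frail patient's index $pr$ and the robust patient's index $r$. The next theorem shows that this choice is forced. Call a patient **regular** if her MDP satisfies all nine assumptions of RFM, so that all three of their control limit theorems apply.

**Theorem 2.**

1. *For every formula, every $\Gamma\ge1$ and every $\eta>0$, there is a regular patient with risk spread $\Gamma$ for whom no control limit policy in that formula earns $\Gamma^{-1/2}+\eta$.*
2. *Suppose that, for every $\Gamma$, a formula $s$ lets every regular patient with risk spread $\Gamma$ earn $\Gamma^{-1/2}$. Then $r\sqrt p<r'\sqrt{p'}$ implies $s(r,p)<s(r',p')$.*
3. *The guarantee for $rp^\theta$ in Theorem 1 is tight for every $\theta\in[0,1]$, even for regular patients.*

**Remark 1.** For one regular patient, RFM's Theorem 5 gives an optimal policy that accepts when $h>H^*(k,m)$. Hence $-H^*(k,m)$ is an exact score for her. It depends on her dynamics, however, and in general cannot be shared with other patients.

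We next allow the score to depend on which offers are common. Consider a finite population of patients with the same offer set $I$. They may differ in state space, kernels, waiting rewards and discount factor. A **case** $\omega$ is a patient together with one of her living states, and we write $\mu_\omega,p_\omega,r_\omega,x_\omega$ for its tables.

**Assumption 2.** There are positive functions $\mu$ and $\bar p$ on $I$ such that, in every case, $\mu_\omega$ is a nonnegative multiple of $\mu$ and $p_\omega$ is a positive multiple of $\bar p$.

Patients may therefore receive offers at different rates, but they see the same mix. The assumption holds in RFM's Experiments 1 and 2, where offer and failure probabilities do not depend on the patient state.

The population has **reward spread** $\Lambda\ge1$ if
$$r_\omega(i)\,r_{\omega'}(i')\le\Lambda\, r_\omega(i')\,r_{\omega'}(i)\quad\text{for all }\omega,\omega',i,i'.\tag{2}$$
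Proportional reward tables have $\Lambda=1$. Put
$$\alpha^*=\frac{2}{\sqrt\Lambda\,(1+\sqrt\Gamma)}.$$

Call $e\in S\subseteq I$ **removable** from $S$ if both of the following hold in every case $\omega$:
$$\alpha^*\sum_{i\in S}\mu(i)\max\{x_\omega(i),x_\omega(e)\}\le\sum_{i\in S}\mu(i)x_\omega(i),\tag{3}$$
$$\alpha^*\sum_{i\in S}\mu(i)p_\omega(i)\max\{r_\omega(i),r_\omega(e)\}\le\sum_{i\in S}\mu(i)x_\omega(i).\tag{4}$$
In words, upgrading every inferior offer in $S$ to the level of $e$ would add little, whether offers are compared by $pr$ or by $r$.

> **Algorithm 1.** Start with $S=I$. At step $1,2,\dots,|I|$, choose a removable offer with the largest $k+m$, give it the step number as its score, and delete it from $S$.

Filling an order from its last position is a familiar device in scheduling (Lawler, 1973). The main issue here is whether a removable offer always exists.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold, with risk spread $\Gamma$ and reward spread $\Lambda$. Then Algorithm 1 always finds a removable offer. In the resulting ranking, every patient has a covering control limit policy that earns $\alpha^*$. If all $r_\omega$ and $p_\omega$ are nonincreasing in $k$ and $m$, the ranking is decreasing in $k$ and $m$.*

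The algorithm does not use $\mathcal H$, $\mathcal Q$, $c$, $\lambda$ or the offer rates. Direct evaluation of the tests takes $O(|I|^3)$ operations per case. The last statement of the theorem means that the policies retain the kidney-based and match-based control limit forms.

**Theorem 4.** *For all $\Gamma,\Lambda\ge1$ and $\eta>0$, there is a population of regular patients that satisfies Assumption 2, has risk spread $\Gamma$ and reward spread $\Lambda$, and has the following property. For every ranking, some patient has no covering control limit policy that earns $\alpha^*+\eta$. If $\Lambda=1$ or $\Gamma=1$, the word "covering" can be deleted.*

In particular, when $\Lambda=1$, full knowledge of every patient's dynamics would not improve the worst-case guarantee of a shared ranking.

**Remark 2.** The proof of Theorem 3 works one case at a time. We may therefore split the cases into classes, build one ranking for each class, and use the largest within-class reward spread as $\Lambda$.

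**Remark 3.** For $\Lambda=1$, the worst-case loss is $1-\alpha^*=\tanh(\frac14\log\Gamma)$. This is the expression in Birkhoff's (1957) contraction coefficient. It arises here through a sharp bound on total variation distance in terms of Hilbert's projective metric (Cohen & Fausti, 2023). Lemma 2 extends that bound to several ordered measures.

Finally, we allow failures to differ in severity. Suppose that offer $i$ fails with grade $g\in\{1,\dots,d\}$ with probability $D_{g,h}(i)$. The patient then receives $c(h)$ and moves according to a kernel $\mathcal Q_g$. Define $B_g(h)$ as $B(h)$ was defined, with $\mathcal Q_g$ in place of $\mathcal Q$. An offer is again worthwhile if accepting it is optimal.

**Assumption 3.** In every case, $A\ge B_1\ge\dots\ge B_d$, and every success probability is at least $1/\Gamma$.

The ordering holds whenever $v$ is nonincreasing and $\mathcal H\preceq_{st}\mathcal Q_1\preceq_{st}\dots\preceq_{st}\mathcal Q_d$. Suppressing $h$ and $i$, put
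$$q_j=1-D_1-\dots-D_j\quad(0\le j\le d),\qquad \beta_d=\frac{d+1}{\sum_{j=0}^d\Gamma^{j/(d+1)}}.$$

**Theorem 5.** *Under Assumption 3, the following hold.*

1. *Every patient has a covering control limit policy in the score $pr/(q_0q_1\cdots q_d)^{1/(d+1)}$ that earns $\Gamma^{-d/(d+1)}$. No formula in $(r,D_1,\dots,D_d)$ has a better worst-case guarantee.*
2. *Suppose that all cases share the offer mix and the failure probabilities, with reward spread $\Lambda$. Then one ranking lets every patient earn $\beta_d/\sqrt\Lambda$ with a covering control limit policy. No larger constant can be guaranteed with covering control limit policies.*

For $d=1$, these are the constants of Theorems 1 and 3. For $\Gamma>1$, $\beta_d$ tends to $(\log\Gamma)/(\Gamma-1)$ as $d\to\infty$. The exponent $d/(d+1)$ comes from a centroid argument of the kind used in covering theorems for normed spaces (Bohnenblust, 1938).

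## 4. Numerical Experiments

### Experiment 1

RFM's failure probabilities range from $0.017$ to $0.095$, so $\Gamma=0.983/0.905$. We also consider doubled failure probabilities, for which $\Gamma=0.966/0.810$. The table evaluates our guarantees, rounded down. Its last row uses one ranking for each patient state, so that $\Lambda=1$ by Remark 2.

| Score | Guarantee | RFM's risks | Doubled risks |
|---|---|---|---|
| $pr$ or $r$ | $1/\Gamma$ | 0.9206 | 0.8385 |
| $r\sqrt p$ | $1/\sqrt\Gamma$ | 0.9595 | 0.9157 |
| Algorithm 1 | $2/(1+\sqrt\Gamma)$ | 0.9793 | 0.9559 |

These bounds hold for all dynamics satisfying Assumption 1. They are not estimates of a typical loss, which may be much smaller.

### Experiment 2

Let $K=M=2$. Rewards are $10$ for $k=1$ and $8$ for $k=2$. Success probabilities are $1$ for $m=1$ and $0.64$ for $m=2$. With $\Lambda=1$, we have $\alpha^*=8/9$. The offers $(1,2)$ and $(2,1)$ both have square-root score $8$. Algorithm 1 first removes $(2,2)$, and its next choice depends on the mix.

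- If $\mathcal K(1)=0.1$ and $\mathcal M(1)=0.4$, the sums on the left of (3) and (4) may not exceed $4.122$. Offer $(1,2)$ gives $4.384$ in (4) and fails. Offer $(2,1)$ passes both tests and is removed.
- If $\mathcal K(1)=0.4$ and $\mathcal M(1)=0.1$, the bound is $3.582$. Offer $(2,1)$ gives $3.76$ in (3) and fails. Offer $(1,2)$ passes both tests and is removed.

In both mixes, the rarer of the two offers ranks higher. A patient who wants only that offer can then accept it without also accepting a much more frequent one.

## 5. Conclusions and Future Research

Quality and compatibility can be merged at a cost controlled by the spread of success probabilities and, for a common ranking, by the disagreement among reward tables. Without information about the offer mix, the best formula discounts the reward by the square root of the success probability. With a common mix and proportional tables, a fitted ranking roughly halves the worst-case loss when $\Gamma$ is near one.

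We have not determined the best guarantee of a ranking without the covering requirement when both $\Gamma$ and $\Lambda$ exceed one, or when $d\ge2$. Randomized scores and small menus of scores are also left open. Our extremal patients are idealized, so restricting attention to clinically plausible dynamics may yield better constants.

## Appendix A. Proofs

We treat all $d$ together; the model of Section 2 has $d=1$. Put $n=d+1$, $\zeta=\Gamma^{1/n}$, $B_0=A$ and $B_{d+1}=0$. Accepting an offer has value $x+\sum_gD_gB_g$. Hence (1) holds with
$$\ell=A-\sum_{g=1}^dD_gB_g=\sum_{j=0}^d(B_j-B_{j+1})q_j.$$
Under Assumption 3, it follows that
$$\ell=\sum_{j=0}^d b_jq_j,\qquad b_j\ge0,\qquad 1=q_0\ge q_1\ge\dots\ge q_d\ge1/\Gamma,\tag{A1}$$
where the $b_j$ depend on the case but not on the offer.

Under Assumption 1 with risk spread $\Gamma$, (A1) also holds once $q_1=p$ is replaced by $p/\max_i p(i)$. We use this rescaling only in Sections A.1 and A.2. Under Assumption 2, or the hypotheses of Theorem 5(2), the functions $q_j$ are then the same in every case. In both settings, (2) also holds with $x$ in place of $r$.

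Write $u_j=x/q_j$.

### A.1. Guarantees for Formulas

The first lemma uses the standard comparison principle for dynamic programming operators (Puterman, 1994, Chapter 6).

**Lemma 1.** *Let $\alpha\in(0,1]$. Suppose that a covering policy $\pi$ accepts the set $S_h$ in state $h$, and that for every $h$,*
$$\alpha\sum_{i\in S_h}\mu_h(i)\max\{x_h(i),\ell_h(i)\}\le\sum_{i\in S_h}\mu_h(i)x_h(i).\tag{A2}$$
*Then $\pi$ earns $\alpha$.*

*Proof.* Let $T_\pi$ be the policy's one-step operator. Since $c\ge\alpha c$,
$$\begin{aligned}
T_\pi(\alpha v)(h)&\ge\alpha A(h)+\sum_{i\in S_h}\mu_h(i)\bigl(x_h(i)-\alpha\ell_h(i)\bigr)\\
&\ge\alpha A(h)+\alpha\sum_{i\in S_h}\mu_h(i)\bigl(x_h(i)-\ell_h(i)\bigr)^+=\alpha v(h).
\end{aligned}$$
The second inequality is (A2). The equality follows from (1) because $\pi$ is covering. The operator $T_\pi$ is a monotone contraction with fixed point $v_\pi$, so iteration gives $v_\pi\ge\alpha v$. ∎

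**Proof of Theorem 1 and the guarantee in Theorem 5(1).** Fix a state. Let $G$ be a positive function on $I$ such that, for each $j$, the maximum of $q_j/G$ is at most $C$ times its minimum. By (A1), the same holds for $\ell/G$.

Use the score $x/G$ with limit $t=\min_i\ell(i)/G(i)$. Then $\ell/C\le tG\le\ell$. Every worthwhile offer is therefore accepted, and every accepted offer satisfies $x\ge\ell/C$. So (A2) holds term by term with $\alpha=1/C$.

For Theorem 1, take $G=p^{1-\theta}$ and $C=\Gamma^{\max\{\theta,1-\theta\}}$. For Theorem 5(1), take $G=(q_0\cdots q_d)^{1/n}$, so that
$$q_j/G=\prod_{l\ne j}(q_j/q_l)^{1/n}.$$
Each ratio $q_j/q_l$ stays in $[1,\Gamma]$ if $l>j$, and in $[1/\Gamma,1]$ if $l<j$. Thus $C=\Gamma^{d/n}$ works. ∎

### A.2. Guarantees for Rankings

**Lemma 2.** *Let $S\subseteq I$ be nonempty, and let $W_j=\sum_{i\in S}\mu(i)q_j(i)$. For every assignment $\sigma:S\to\{0,\dots,d\}$,*
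$$\sum_{i\in S}\frac{\mu(i)q_{\sigma(i)}(i)}{W_{\sigma(i)}}\ge\beta_d.$$

*Proof.* If $\Gamma=1$, both sides equal one. Otherwise, put
$$y_l=\sum_{i:\sigma(i)=l}\mu(i)q_l(i),\qquad Z_j=\sum_{l\le j}y_l+\Gamma\sum_{l>j}y_l\quad(-1\le j\le d).$$
We have $q_j\le q_l$ for $l\le j$, and $q_j\le\Gamma q_l$ for $l>j$. Hence $W_j\le Z_j$ for $j\ge0$. Also $Z_{j-1}-Z_j=(\Gamma-1)y_j$ and $Z_{-1}=\Gamma Z_d$. The arithmetic–geometric mean inequality now gives
$$\sum_{j=0}^d\frac{y_j}{W_j}\ge\frac1{\Gamma-1}\sum_{j=0}^d\left(\frac{Z_{j-1}}{Z_j}-1\right)\ge\frac{n(\zeta-1)}{\Gamma-1}=\beta_d.\qquad∎$$

For the rest of this section, let $\alpha=\beta_d/\sqrt\Lambda$. Call $e\in S$ removable if, for all $\omega$ and $j$,
$$\alpha\sum_{i\in S}\mu(i)\max\{x_\omega(i),u_{\omega,j}(e)q_j(i)\}\le\sum_{i\in S}\mu(i)x_\omega(i).\tag{A3}$$
For $d=1$, we have $\alpha=\alpha^*$, and these are exactly the tests (3) and (4).

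**Lemma 3.** *Every nonempty $S\subseteq I$ contains a removable offer.*

*Proof.* Suppose not. For each $e\in S$, choose $(\omega,j)$ violating (A3), and form the pair of functions
$$(f,\varphi)=\bigl(x_\omega/u_{\omega,j}(e),\ q_j\bigr).$$
Then $f(e)=\varphi(e)$ and $\alpha\sum\mu\max\{f,\varphi\}>\sum\mu f$, with all sums taken over $S$. Now
$$\max\{f,\varphi\}=\varphi+(f-\varphi)^+,\qquad f=\min\{f,\varphi\}+(f-\varphi)^+.$$
Since $\alpha\le1$, every chosen pair satisfies
$$\alpha\sum\mu\varphi>\sum\mu\min\{f,\varphi\}.\tag{A4}$$

For each $i\in S$, let $(f_i,\varphi_i)$ maximize $f(i)/\varphi(i)$ among all the chosen pairs. The maximum is at least one, because the pair formed for $i$ has ratio one. For $e,i\in S$, set
$$\rho_{ei}=f_e(i)/f_i(i).$$
By (2), $\rho_{ei}\rho_{ie}\ge1/\Lambda$. Moreover,
$$f_e(i)=\rho_{ei}f_i(i)\ge\rho_{ei}\varphi_i(i),\qquad
\varphi_e(i)\ge f_e(i)\frac{\varphi_i(i)}{f_i(i)}=\rho_{ei}\varphi_i(i),$$
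where the second inequality uses maximality at $i$.

Put $z_i=\mu(i)\varphi_i(i)$ and $\Phi_e=\sum\mu\varphi_e$. Applying (A4) to $(f_e,\varphi_e)$ gives
$$\alpha\Phi_e>\sum_i\rho_{ei}z_i.$$
Multiply by $z_e/\Phi_e^2$, sum over $e$, and symmetrize:
$$\alpha\sum_e\frac{z_e}{\Phi_e}>\frac12\sum_{e,i}z_ez_i\left(\frac{\rho_{ei}}{\Phi_e^2}+\frac{\rho_{ie}}{\Phi_i^2}\right)\ge\frac1{\sqrt\Lambda}\left(\sum_e\frac{z_e}{\Phi_e}\right)^2.$$
Hence $\beta_d>\sum_ez_e/\Phi_e$. Each $\varphi_e$ is one of the $q_j$, so this contradicts Lemma 2. ∎

**Proof of Theorem 3 and the guarantee in Theorem 5(2).** By Lemma 3, Algorithm 1 with the test (A3) produces a ranking. Fix a case and suppress $\omega$. If no offer is worthwhile, accept nothing.

Otherwise, let $e$ be the worthwhile offer with the lowest score, and use its score as the control limit. The accepted set $S$ contains every worthwhile offer, and it is the set from which $e$ was removed.

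Put $a_j=b_jq_j(e)/x(e)$. By (A1),
$$\ell(i)=\sum_j a_j\,u_j(e)q_j(i),\qquad \sum_ja_j=\frac{\ell(e)}{x(e)}\le1.$$
Increase $a_0$ until the weights sum to one. Then
$$\max\{x(i),\ell(i)\}\le\sum_ja_j\max\{x(i),u_j(e)q_j(i)\}.$$
Averaging (A3) with these weights proves (A2), since $\mu_\omega$ is a multiple of $\mu$. Lemma 1 gives the guarantee.

For the monotonicity statement, suppose that $e$ is removed while a different offer $e'\ge e$ (componentwise) remains in $S$. In every case, $r(e')\le r(e)$ and $x(e')\le x(e)$. So $e'$ also passes (3) and (4), and it has a larger $k+m$. This contradicts the choice of $e$. ∎

### A.3. Tightness

We first embed any list of offers in RFM's product model. Take $L\ge2$ offers with positive rewards, listed in nondecreasing order of failure probability, and weights $w_1,\dots,w_L>0$. For small $\varepsilon>0$, let $K=M=L$, let an offer arrive in every period, and set
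$$\mathcal K(k)\propto w_{L+1-k}\,\varepsilon^{L-k},\qquad \mathcal M(m)\propto\varepsilon^{L-m},\qquad\lambda=1-\varepsilon^{L-1/2}.$$
Give $(k,m)$ the failure probabilities of listed offer $m$. Assign rewards as follows.

- If $k+m=L+1$, the pair *is* listed offer $m$ and has its reward.
- If $k+m\le L$, the pair is *rare* and has a fixed reward $R$ exceeding all listed rewards.
- If $k+m\ge L+2$, the pair is *poor* and has reward $\varepsilon$.

A **test patient of type** $j\in\{0,\dots,d\}$ has one living state and $c=0$. Waiting and failures of grade at most $j$ leave her in that state. Failures of higher grade are fatal.

She satisfies $A\ge B_1\ge\dots\ge B_d$. For $d=1$ she is also regular. Indeed, rewards are nonincreasing and failure probabilities are nondecreasing in $k$ and $m$. RFM's Assumptions 7 and 8 are vacuous with one living state, and their remaining conditions follow because death is absorbing and waiting never causes death.

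**Lemma 4.** *Consider a test patient of type $j$, and let $U$ be the maximum of $u_j$ over the listed offers. As $\varepsilon\to0$, the following hold.*

1. *The value of accepting a set $S$ tends to zero if $S$ contains a poor offer or no listed offer. Otherwise it tends to*
$$\frac{\sum_e w_ex(e)}{\sum_e w_eq_j(e)},$$
*where the sums run over the listed offers in $S$.*
2. *The optimal value tends to $U$. For small $\varepsilon$, each listed offer attaining $U$ is worthwhile.*

*Proof.* Solving the one-state evaluation equation shows that accepting $S$ has value
$$\frac{\sum_S\mu x}{1-\lambda+\lambda\sum_S\mu q_j}.\tag{A5}$$
Listed offer $e$ has probability asymptotic to $(w_e/w_1)\varepsilon^{L-1}$. Rare offers have probability $O(\varepsilon^L)$. Each poor offer has probability at least a positive constant times $\varepsilon^{L-2}$. Comparing these orders with $1-\lambda$ proves the first statement. Maximizing over the finitely many sets $S$ gives $v\to U$.

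For small $\varepsilon$, only rare offers can have $x>Uq_j$. Hence, for every $S$,
$$\sum_S\mu(x-Uq_j)\le O(\varepsilon^L)<U(1-\lambda).$$
By (A5), this gives $\lambda v<U$. Since $\ell=\lambda vq_j$, an offer with $u_j=U$ is worthwhile. ∎

**Proof of Theorem 2.** Suppose that a formula scores $e$ at least as high as $e'$. Use these two offers as the list. Any control limit policy that accepts $e'$ also accepts $e$. Let $\varepsilon\to0$ and then $w_{e'}/w_e\to0$. By Lemma 4, in the limit a test patient of type $j$ earns at most
$$u_j(e)/u_j(e').\tag{A6}$$

For $d=1$, write $e=(r,p)$, $e'=(r',p')$ and $\Gamma=\max\{p/p',p'/p\}$. The test patients have risk spread $\Gamma$. Since $u_0=pr$ and $u_1=r$, the smaller of the two ratios (A6) is
$$\frac{r\sqrt p}{r'\sqrt{p'}}\;\Gamma^{-1/2}.$$
This proves part 2 by contraposition.

For part 1, take two offers with success probabilities $1$ and $1/\Gamma$ and equal square-root scores. Let $e$ be one that the formula scores at least as high as the other.

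For part 3, take the same success probabilities and equal values of $rp^\theta$. Either offer can then serve as $e$, and (A6) gives both $\Gamma^{-\theta}$ and $\Gamma^{-(1-\theta)}$. ∎

**Proof of tightness in Theorem 5(1).** Define offers $g=1,\dots,n$ with $x(g)=\zeta^g$. Offer $n$ never fails. Offer $g\le d$ fails with probability $1-1/\Gamma$, always with grade $g$. Then
$$u_j(g)=\begin{cases}\zeta^{g+n},&g\le j,\\ \zeta^g,&g>j.\end{cases}\tag{A7}$$
Read offer labels modulo $n$. Type $j$ values offer $j$ most, at $\zeta^{j+n}$, and offer $j+1$ least, at $\zeta^{j+1}$.

Scores cannot decrease strictly around a cycle. So every formula scores some offer $j+1$ at least as high as offer $j$. The argument giving (A6) applies for every $d$, and it bounds the guarantee by $\zeta^{1-n}=\Gamma^{-d/n}$. ∎

**Proof of Theorem 4 and tightness in Theorem 5(2).** List $N$ copies $(g,a)$, $a=1,\dots,N$, of each offer in (A7), with weights $\zeta^{-g}$. The population has one patient $(j,b)$ for each $j\in\{0,\dots,d\}$ and $b\in\{1,\dots,N\}$. She is a test patient of type $j$, and her reward from $(g,a)$ is multiplied by $\Lambda^{-1/2}$ whenever $a\ne b$. Rare and poor offers have the same rewards for everyone.

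All patients share the offer mix and the failure probabilities. The ratio of two patients' rewards from any offer lies in $[\Lambda^{-1/2},\Lambda^{1/2}]$, so (2) holds.

Given a ranking, let $(g,b)$ be a listed offer with the lowest score, and choose $j\equiv g\pmod n$. For patient $(j,b)$, this offer attains $U=\zeta^{j+n}$, so it is worthwhile by Lemma 4. A covering control limit policy must therefore accept every listed offer. By Lemma 4 and (A7), its limiting ratio to the optimal value is at most
$$\frac{1+(N-1)\Lambda^{-1/2}}{N}\cdot\frac{n}{\sum_{g'=1}^nU/u_j(g')}
=\frac{1+(N-1)\Lambda^{-1/2}}{N}\,\beta_d.\tag{A8}$$
Choose $N$ large and then $\varepsilon$ small. There are finitely many patients and acceptance sets, so one $\varepsilon$ works for all rankings. This proves the claims for covering policies.

It remains to remove the covering requirement when $d=1$ and one of the spreads equals one.

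If $\Lambda=1$, take $N=1$. A policy that refuses the lowest-scored listed offer accepts at most the other listed offer. For the patient chosen above, its limiting ratio is at most $\Gamma^{-1/2}\le\beta_1$. A policy that accepts the lowest-scored listed offer is bounded by (A8).

If $\Gamma=1$, list only the $N$ copies of offer $n$, and let $b$ be a lowest-scored copy. For patient $(0,b)$, refusing that copy gives a limiting ratio of at most $\Lambda^{-1/2}$. Accepting it requires accepting all $N$ copies, which gives at most $\Lambda^{-1/2}+1/N$. Taking $N$ large completes the proof. ∎
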